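# Learning Dynamics of Linear Denoising Autoencoders from One Linear Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretorius, Kroon and Kamper (2018) found the exact learning trajectory of a linear denoising autoencoder (DAE) by passing to hyperbolic coordinates, integrating a nonlinear differential equation and inverting the result. Here we give a simpler proof. Along each direction of variation in the data, the reciprocal of the remaining error satisfies a *linear* equation with constant coefficients, which in suitable units is $u''=\zeta^2u-4$. This follows from the product rule and gives the trajectory from every pair of initial weights, with no case distinctions. Two quadratic expansions then recover the original formula exactly as published. We also read off the rate of convergence and the delay that weight decay causes relative to noise.

## 1. Introduction

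A denoising autoencoder learns features by recovering clean inputs from noisy copies (Vincent et al., 2008). When the network is linear, the influence of the noise can be followed through the whole of training. Building on Saxe et al. (2014), Pretorius et al. (2018) split the gradient flow into independent pairs of scalar weights and found the product of each pair as an explicit function of time. That formula is their main result.

The same scalar system has since been solved in several other ways, each of which integrates a nonlinear equation or uses the solution of a matrix Riccati equation. We show that neither step is needed. Our starting point is the familiar fact that taking a reciprocal makes the logistic equation linear. The product of the weights is logistic only when they have equal magnitude, but the reciprocal of the error still satisfies a linear equation in general, provided that it is differentiated twice.

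We begin with the model (§2), and then reduce it to scalar dynamics and solve them (§3). Next we draw consequences for noise (§4) and weight decay (§5), and compare the proof with earlier ones (§6). The only outside facts used are the standard existence, uniqueness and continuation theorems for ordinary differential equations.

## 2. Linear DAEs and Their Expected Loss

Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^D$ be the data. The network has weights $W_1\in\mathbb R^{H\times D}$ and $W_2\in\mathbb R^{D\times H}$, and its loss is

$$\mathcal L=\frac1{2N}\sum_{i=1}^N\|\mathbf x_i-W_2W_1(\mathbf x_i+\epsilon_i)\|^2 ,$$

where the components of each noise vector $\epsilon_i$ are i.i.d. with mean zero and variance $\sigma^2$. With $\varepsilon=N\sigma^2$, averaging over the noise gives (Supplement A)

$$\mathbb E[\mathcal L]=\frac1{2N}\sum_{i=1}^N\|\mathbf x_i-W_2W_1\mathbf x_i\|^2+\frac{\varepsilon}{2N}\|W_2W_1\|_F^2 . \tag{1}$$

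## 3. Learning Dynamics from the Reciprocal Error

The argument has two parts. First, an initialisation aligned with the data separates the flow into one system for each eigenvalue of the input covariance. This reduction is due to Saxe et al. (2014) and, with noise, to Pretorius et al. (2018), and we include it for completeness. Second, each system must be solved, and this is the part we simplify.

### 3.1 Gradient flow

Write $\Sigma=\sum_i\mathbf x_i\mathbf x_i^T$ and $\tau=N/\alpha$, where $\alpha$ is the learning rate. Gradient descent on (1) in continuous time is

$$\tau\frac{dW_1}{dt}=W_2^TG,\qquad \tau\frac{dW_2}{dt}=GW_1^T,\qquad G=\Sigma-W_2W_1(\Sigma+\varepsilon I). \tag{2}$$

### 3.2 Aligned initialisation and scalar equations

Let $\Sigma=V\Lambda V^T$ with $V$ orthogonal and $\Lambda$ diagonal, and fix an orthogonal $R\in\mathbb R^{H\times H}$. Consider weights of the form $W_1=RD_1V^T$ and $W_2=VD_2R^T$, where $D_1$ and $D_2$ are rectangular diagonal matrices. For these weights $V^TGV$ is diagonal, so the two derivatives in (2) have the same form as $W_1$ and $W_2$. By uniqueness, a solution that starts in this form keeps it.

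For $j\le\min(H,D)$, let $w_1$, $w_2$ and $\lambda$ be the $j$th diagonal entries of $D_1$, $D_2$ and $\Lambda$. Then

$$\tau\frac{dw_1}{dt}=\big(\lambda-(\lambda+\varepsilon)w\big)w_2,\qquad \tau\frac{dw_2}{dt}=\big(\lambda-(\lambda+\varepsilon)w\big)w_1, \tag{3}$$

where $w=w_2w_1$ is the factor by which the network multiplies the $j$th eigenvector.

### 3.3 Exact solutions

Let $\lambda>0$, as the original formula requires. (Supplement C treats $\lambda=0$.) For arbitrary initial weights with product $w_0$, set

$$k=1+\frac\varepsilon\lambda,\qquad c_0=|w_2(0)^2-w_1(0)^2|,\qquad \beta=kc_0,\qquad \zeta=\sqrt{\beta^2+4},$$

and let $w^*=1/k$, $n_0=k\big(w_1(0)^2+w_2(0)^2\big)$ and $s=\lambda t/\tau$.

**Main result.** *The solution of (3) exists for all $t\ge0$, and*

$$w(t)=w^*+\frac{w_0-w^*}{U},\qquad U=1+\frac{n_0}{\zeta}\sinh \zeta s+\frac{\beta^2+4kw_0}{\zeta^2}\,(\cosh\zeta s-1). \tag{4}$$

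*When $c_0>0$, this is the formula of Pretorius et al. (2018, equation 5):*

$$w(t)=\frac{c_0}{2}\sinh\theta_t,\qquad \theta_t=2\tanh^{-1}\left[\frac{(1-E)(\zeta^2-\beta^2-2\beta\delta)-2(1+E)\zeta\delta}{(1-E)(2\beta+4\delta)-2(1+E)\zeta}\right], \tag{5}$$

*where $E=e^{\zeta\lambda t/\tau}$, $\delta=\tanh(\theta_0/2)$ and $\theta_0=\sinh^{-1}(2w_0/c_0)$.*

Expression (5) is undefined at $c_0=0$, whereas (4) holds there too.

**Proof of (4).** Let primes denote derivatives in $s$, and put

$$p=kw,\qquad r=1-p,\qquad n=k(w_1^2+w_2^2).$$

Thus $r=1-w/w^*$ is the remaining error. Equations (3) read $w_1'=rw_2$ and $w_2'=rw_1$, so the product rule gives

$$p'=nr,\qquad n'=4pr. \tag{6}$$

Since $n'=4p(1-p)\le1$, the weights cannot blow up in finite time. Also, $n^2-4p^2$ has derivative zero by (6), so it keeps its initial value $\beta^2$.

Define $U(s)=\exp\int_0^s n$. Then $U'=nU$ and $r'=-nr$, so $rU$ is constant and equal to $r_0=1-kw_0$. This is the first equation in (4). Differentiating again and using $p+r=1$,

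$$U''=(n'+n^2)U=(4pr+4p^2+\beta^2)U=(\zeta^2-4r)U=\zeta^2U-4r_0 . \tag{7}$$

Equivalently, $(U-1)''=\zeta^2(U-1)+\beta^2+4kw_0$. The solution with $U(0)=1$ and $U'(0)=n_0$ is the one displayed in (4). ∎

When $r_0\ne0$, dividing (7) by $r_0$ gives the equation $u''=\zeta^2u-4$ for $u=1/r$. The passage from (4) to (5) is pure algebra and is carried out in Supplement B.

## 4. The Effects of Noise

The long-run behaviour is visible in (4). Unless $w_1(0)=-w_2(0)$, the function $U$ grows like a positive multiple of $e^{\zeta s}$ (Supplement C). Hence $w$ tends to $w^*=\lambda/(\lambda+\varepsilon)$, and any initial error decays at the asymptotic exponential rate

$$\frac{\zeta\lambda}{\tau}=\frac1\tau\sqrt{4\lambda^2+c_0^2(\lambda+\varepsilon)^2}.$$

Noise therefore suppresses the directions with $\lambda\ll\varepsilon$. It also raises the rate whenever $c_0>0$, in agreement with the simulations of Pretorius et al. (2018), and leaves the rate unchanged when $c_0=0$. On the exceptional line $w_1(0)=-w_2(0)$, the product tends to zero.

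## 5. Noise Compared with Weight Decay

Suppose that $w_1(0)=w_2(0)\neq0$. Then $\beta=0$, $\zeta=2$ and $n_0=2kw_0$, so $U=1+kw_0(E-1)$ and

$$w(t)=\frac{w^*E}{E-1+w^*/w_0},\qquad E=e^{2\lambda t/\tau}. \tag{8}$$

Now replace the noise by the penalty $\frac\gamma2(\|W_1\|_F^2+\|W_2\|_F^2)$, and assume that $\xi=1-N\gamma/\lambda$ is nonzero. From the same initial weights the product follows (Supplement D)

$$w_\gamma(t)=\frac{\xi E_\gamma}{E_\gamma-1+\xi/w_0},\qquad E_\gamma=e^{2\lambda\xi t/\tau}. \tag{9}$$

This is equation 7 of Pretorius et al. (2018), with a factor $\lambda$ restored to the exponent.

The two fixed points agree when $\xi=w^*$, and then (8) and (9) give $w_\gamma(t)=w(t/k)$. At equal learning rates, weight decay thus traces the same curve as noise, more slowly by exactly the factor $1+\varepsilon/\lambda$.

## 6. Related Work

One group of earlier derivations reduces (3) to a nonlinear first-order equation. Saxe et al. (2014) used the conservation of $w_2^2-w_1^2$ to introduce a hyperbolic angle. Pretorius et al. (2018) integrate $1/(2-\beta\sinh\theta)$ to find time as a function of that angle, and then invert. Tarmoun et al. (2021) and Olmin and Lindsten (2024) work with the product, which in our notation obeys $p'=(1-p)\sqrt{\beta^2+4p^2}$. Xu and Ziyin (2025) and Nam et al. (2025) pass to the sum and difference of the weights, where the remaining equation can be integrated by partial fractions.

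Kunin et al. (2024) solve a single-neuron model through Riccati and Bernoulli equations. For scalar weights with $w_1^2<w_2^2$, the shortest argument of this kind uses the ratio $\rho=w_1/w_2$, which obeys $\rho'=1-\beta\rho-\rho^2$. It leads directly to the form (5), but a nonlinear equation must still be solved, and recovering $w=c_0\rho/(1-\rho^2)$ fails at $c_0=0$.

A second group stacks the weights and obtains a matrix Riccati equation (Fukumizu, 1998; Tarmoun et al., 2021; Dominé et al., 2025). The stacked weights follow an Oja flow, whose explicit solutions go back to Yan et al. (1994) and Wyatt and Elfadel (1995). Martin et al. (2026, Proposition 1) give a recent account. For whitened inputs this approach also handles unaligned initialisations, which we do not treat. In the scalar case its normalising factor equals our $U$, obtained there by forming a matrix exponential and integrating it. Equation (7) determines $U$ without either step, and $rU=r_0$ shows that nothing else is needed to find $w$.

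Several of our ingredients are known. The identities $r'=-nr$ and $n^2=\beta^2+4p^2$ appear in the first group of papers and in the convergence analysis of Min et al. (2021). Writing $n'+n^2$ as $U''/U$ is the classical logarithmic-derivative substitution. Our contribution is the observation that together they give the closed linear equation (7), of which we know no earlier use for this problem. The solution itself is not new.

## 7. Conclusion and Future Work

We derived the exact learning dynamics of a linear DAE from one scalar linear equation. The proof evaluates no integral, solves no nonlinear differential equation, and treats all initial pairs of weights at once.

It also relies only on the two identities (6). These remain true if $w_1$ and $w_2$ in (3) are vectors, with $w=w_2^Tw_1$ and $n=k(\|w_1\|^2+\|w_2\|^2)$. Taking $\beta^2=n_0^2-4k^2w_0^2$, the same proof gives (4) for wide networks with scalar input and output, the setting of Xu and Ziyin (2025). It would be interesting to know whether a similar linear equation exists when different directions of the data interact.

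## Supplementary material

### A. Expected loss and its gradient

Let $M=W_2W_1$. Since $\mathbb E[\epsilon_i]=0$ and $\mathbb E[\epsilon_i\epsilon_i^T]=\sigma^2I$,

$$\mathbb E\|(\mathbf x_i-M\mathbf x_i)-M\epsilon_i\|^2=\|\mathbf x_i-M\mathbf x_i\|^2+\sigma^2\|M\|_F^2 .$$

Summing over $i$ gives (1). The gradient of (1) with respect to $M$ is $-G/N$, so the chain rule turns $dW_i/dt=-\alpha\nabla_{W_i}\mathbb E[\mathcal L]$ into (2).

### B. The hyperbolic form of the solution

We show that (4) and (5) agree when $c_0>0$, using the double-angle identity

$$\sinh\Big(2\tanh^{-1}\frac xy\Big)=\frac{2xy}{y^2-x^2},\qquad |x|<|y|. \tag{10}$$

Let $a=\sqrt k\,w_1(0)$ and $b=\sqrt k\,w_2(0)$. Exchanging the weights changes neither formula, so assume $b^2-a^2=\beta$. Then $2ab/(b^2-a^2)=2w_0/c_0=\sinh\theta_0$, and (10) gives $\delta=a/b$.

Put $C=\cosh(\zeta s/2)$ and $S=\zeta^{-1}\sinh(\zeta s/2)$. Then $C^2=1+\zeta^2S^2$, and the function $U$ in (4) is

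$$U=1+2n_0CS+(2\beta^2+8ab)S^2 .$$

We have $1+E=2\sqrt E\,C$, $\,1-E=-2\zeta\sqrt E\,S$ and $\zeta^2-\beta^2=4$. After cancelling the common factor $-4\zeta\sqrt E/b$, the fraction in (5) is therefore $x/y$, where

$$x=aC+(2b-\beta a)S,\qquad y=bC+(2a+\beta b)S .$$

Expanding, and then substituting for $C^2$,

$$\begin{aligned}
xy&=ab\,C^2+2n_0CS+\big(2\beta^2+(4-\beta^2)ab\big)S^2=U-r_0,\\
y^2-x^2&=\beta\big[C^2+2n_0CS+(\beta^2-4+8ab)S^2\big]=\beta U,
\end{aligned}$$

where $r_0=1-ab$. Since $U=\exp\int_0^s n>0$, the second line gives $|x|<|y|$, so $\theta_t$ is defined for every $t\ge0$. By (10),

$$\frac{c_0}2\sinh\theta_t=\frac{c_0(U-r_0)}{\beta U}=\frac1k\Big(1-\frac{r_0}U\Big)=w(t).$$

This completes the proof of the main result. ∎

### C. Limits and zero eigenvalues

By (4), $U=Ke^{\zeta s}+O(1)$ as $s\to\infty$. As $\zeta\ge2$, the coefficient satisfies

$$2\zeta^2K=\zeta n_0+\beta^2+4kw_0\ \ge\ 2k\big(w_1(0)+w_2(0)\big)^2 .$$

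Thus $K>0$ unless $w_1(0)=-w_2(0)$. In that case $\beta=0$ and $n_0=-2kw_0$, so $U=1+kw_0(e^{-2s}-1)$ tends to $r_0\ge1$, and $w\to0$.

For $\lambda=0$, let $m=w_1^2+w_2^2$. Equations (3) give $\tau\,dw/dt=-\varepsilon mw$ and $\tau\,dm/dt=-4\varepsilon w^2$. Hence $m$ is bounded and $m^2-4w^2=c_0^2$ throughout. With $U=\exp\big(\frac\varepsilon\tau\int_0^t m\big)$ we obtain, as before,

$$wU=w_0,\qquad \tau^2\frac{d^2U}{dt^2}=\varepsilon^2(m^2-4w^2)U=\varepsilon^2c_0^2\,U .$$

Therefore $w=w_0/U$, with $U=\cosh(\varepsilon c_0t/\tau)+\frac{m(0)}{c_0}\sinh(\varepsilon c_0t/\tau)$ if $c_0>0$, and $U=1+\varepsilon m(0)t/\tau$ if $c_0=0$.

### D. Learning dynamics under weight decay

With $\varepsilon=0$, the penalty adds $-N\gamma W_i$ to the equation for $W_i$ in (2). This preserves both the aligned form and the equality $w_1=w_2$. The product then satisfies $\tau\,dw_\gamma/dt=2\lambda w_\gamma(\xi-w_\gamma)$, and it stays positive by uniqueness. Its reciprocal $v$ obeys $\tau\,dv/dt=2\lambda(1-\xi v)$, so

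$$v=\frac{E_\gamma^{-1}}{w_0}+\frac{1-E_\gamma^{-1}}{\xi}.$$

This is positive for all $t\ge0$, and taking its reciprocal gives (9).
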